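\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[ruled,linesnumbered,noend]{algorithm2e}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\x}{\bm{x}}
\newcommand{\z}{\bm{z}}
\newcommand{\e}{\bm{e}}
\newcommand{\uu}{\bm{u}}
\newcommand{\W}{\bm{W}}
\newcommand{\xb}{\overline{\bm{x}}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}

\title{Tight Network Dependence of Stochastic Gradient Push\\ and a Mixing Matrix Design Linear in the Diameter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
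We study how the convergence time of stochastic gradient push (SGP) on smooth non-convex objectives depends on its mixing matrices. For a design with period $B$, diameter $\Delta$, and minimum weight $\delta$, Nguyen and He recently bounded the number of iterations by $O(\Delta^2B^2\delta^{-4\Delta B})$. Existing analyses of SGP multiply the mixing time by the inverse of the smallest Push-Sum weight, so retuning their learning rates lowers the exponent only to $2\Delta B$. We avoid this product by an energy argument and obtain $O(\delta^{-\Delta B})$ at every accuracy level. We also prove a lower bound that holds for every constant learning rate. For static designs on $n$ nodes with $4\le 2\Delta\le n\le 1/\delta$, the two bounds agree up to an absolute constant. Finally, we show that the exponential worst case can be avoided by design. On every strongly connected base topology, including directed ones, we construct periodic mixing matrices under which the network dependence of unmodified SGP is linear in the diameter.
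\end{abstract}

\section{Introduction}

In \emph{decentralized federated learning (DFL)}~\cite{Lian17}, nodes train a common model by alternating local gradient steps with parameter exchanges between neighbors. The exchanges are specified by a sequence of \emph{mixing matrices}, which determines both what an iteration costs and how many iterations are needed. \emph{Stochastic gradient push (SGP)}~\cite{NO16,Assran19} is attractive in wireless networks because its matrices need only be column-stochastic, so a link can be used in one direction alone.

Choosing these matrices requires knowing how they affect convergence. Nguyen and He~\cite{NH26} initiated mixing matrix design for SGP under broadcast communications. Their main theorem bounds the number of iterations by $O(\Delta^2B^2\delta^{-4\Delta B})$, where $B$ is the period, $\Delta$ is the diameter of the graph activated in a period, and $\delta$ is the smallest nonzero weight. Their design minimizes an objective derived from this bound, and its guarantee is exponential in the diameter of a spanning tree.

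This leaves two questions. What is the true worst-case dependence of SGP on $\delta$, $\Delta$, and $B$? Must a designer, who is free to choose the matrices, accept an exponential dependence? We answer the first with upper and lower bounds, and the second in the negative.

\subsection{Related Works}

\textbf{Convergence of SGP.}
Gradient-push over time-varying digraphs was analyzed in~\cite{NO15,NO16} for convex objectives and in~\cite{Assran19,Zhou25,NH26} for non-convex ones. These works control the consensus error through a factor of the form $C/(1-q)$, where $C$ bounds the inverse Push-Sum weights and $q$ is a geometric mixing rate. In the worst case, each of $C$ and $1/(1-q)$ contributes a factor $\delta^{-\Delta B}$. The same product, in terms of the stationary distribution and the spectral gap, appears in the recent optimization bounds for static matrices in~\cite{Liang26}. We know of no earlier non-convex bound for SGP with a worst-case exponent below $2\Delta B$, nor of a matching lower bound.

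\textbf{Other algorithms and lower bounds.}
For doubly stochastic matrices, \cite{Koloskova20} gives a three-term rate, whose form our bounds share. For static column-stochastic matrices, \cite{Liang25} proves a lower bound for a general class of first-order methods and nearly attains it by gradient tracking with multiple gossip rounds. For periodic digraphs, \cite{Wang26} determines the leading stochastic term of Push-Pull and shows that linear speedup can fail. These results do not determine the complexity of SGP on digraphs.

\textbf{Mixing matrix design.}
Designs for broadcast networks were given in~\cite{Herrera25} for symmetric matrices and in~\cite{NH26} for SGP. Both assume a bidirected base topology, and \cite{NH26} leaves the directed case open. Aggregation over spanning trees is classical, and has been used in DFL with other update rules, such as RelaySum~\cite{Vogels21} and tree-based Push-Pull~\cite{You24}. Our design changes only the matrices of SGP.

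\textbf{Proof techniques.}
We build on several known ideas. The weighted variance is a standard Lyapunov function for consensus~\cite{NL14}, and the Push-Sum weights are the appropriate weights for it~\cite{LL23}. Bounding a variance by routing paths is the canonical path method~\cite{DS91}, and deducing a finite gain from a dissipation inequality is standard in control theory~\cite{vdS}. Our contribution is to combine them on the time-expanded graph so that the \emph{weighted} variance pays for the \emph{unweighted} consensus error. Our lower bound uses a leaky path, similar to the skewed network in~\cite{Liang25}, and the bias caused by an asymmetric gradient, as in lower bounds for local SGD~\cite{GYM22}. The rotating star in Section~\ref{sec:example} comes from~\cite{AKL08}.

\subsection{Summary of Contributions}

1) We prove a convergence theorem for SGP whose network factor is $\delta^{-\Delta B}/\min\{n,1/\delta\}$ for periodic designs. It holds for every accuracy $\epsilon>0$ and retains linear speedup in $n$.

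2) We prove a lower bound for SGP with any constant learning rate. For $4\le2\Delta\le n\le1/\delta$, it matches our network factor up to an absolute constant if $B=1$, and up to $O(B^{3/2}/\delta)$ if $B\ge2$.

3) Our theorem also covers non-periodic sequences, with $\Delta B$ replaced by the temporal diameter. We show that some such replacement is necessary: without periodicity, the theorem of~\cite{NH26} can fail as stated.

4) On any strongly connected base topology, we construct a periodic design whose network factor is linear in the diameter, and we bound its number of transmission slots.

\textbf{Roadmap.} Section~\ref{sec:background} sets up the problem, Section~\ref{sec:analysis} states the upper and lower bounds, Section~\ref{sec:design} gives the design, and Section~\ref{sec:conclusion} concludes. \textbf{The proofs are in Appendices~\ref{app:upper}--\ref{app:other}.}

\section{Background and Problem Formulation}\label{sec:background}

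\subsection{Learning Objective}

The base topology is a directed graph $G=(V,E)$ with $n\ge2$ nodes and a self-loop at each node. Node $i$ holds a function $f_i:\mathbb{R}^d\to\mathbb{R}$, and the goal is to minimize $f:=\frac1n\sum_i f_i$. We assume $f^*:=\inf f>-\infty$.

\subsection{Learning Algorithm}

The mixing matrices $\W^{(0)},\W^{(1)},\ldots$ are deterministic, nonnegative, and column-stochastic, with positive diagonals. Iteration $t$ \emph{activates} the link $(j,i)$ if $W^{(t)}_{ij}>0$, which requires $(j,i)\in E$. All nonzero entries are at least $\delta>0$. Starting from deterministic vectors $\x_i^{(0)}$ and weights $w_i^{(0)}=1$, SGP with learning rate $\eta>0$ computes
\begin{equation}\label{eq:sgp}
\x_i^{(t+1)}=\sum_jW_{ij}^{(t)}\big(\x_j^{(t)}-\eta\bm g_j^{(t)}\big),\qquad
w_i^{(t+1)}=\sum_jW_{ij}^{(t)}w_j^{(t)},
\end{equation}
where $\bm g_j^{(t)}$ is a stochastic gradient of $f_j$ at $\z_j^{(t)}:=\x_j^{(t)}/w_j^{(t)}$. Let $\xb^{(t)}:=\frac1n\sum_i\x_i^{(t)}$. As in~\cite{NH26}, SGP achieves \emph{$\epsilon$-convergence} in $T$ iterations if
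\[
\frac1T\sum_{t=0}^{T-1}\E\norm{\nabla f(\xb^{(t)})}^2\le\epsilon .
\]
The initialization enters our bounds through any $F\ge f(\xb^{(0)})-f^*$ and through $R^2:=\frac1n\sum_i\norm{\x_i^{(0)}-\xb^{(0)}}^2$.

\subsection{Assumptions for Convergence}\label{sec:assumptions}

Write $\bm\Phi(t,s):=\W^{(t-1)}\cdots\W^{(s)}$, with $\bm\Phi(s,s):=\bm I$.
\begin{enumerate}
\item[(1)] (Smoothness) Every $\nabla f_i$ is $L$-Lipschitz.
\item[(2)] (Noise) Given the past, the errors $\bm\nu_i^{(t)}:=\bm g_i^{(t)}-\nabla f_i(\z_i^{(t)})$, $i\in V$, are independent, have mean zero, and have second moment at most $\sigma^2$.
\item[(3)] (Heterogeneity) $\frac1n\sum_i\norm{\nabla f_i(\x)-\nabla f(\x)}^2\le\zeta^2$ for all $\x$.
\item[(4)] (Temporal diameter) For some integer $m\ge1$, every entry of $\bm\Phi(s+m,s)$ is positive for every $s\ge0$.
\end{enumerate}
Assumptions (1)--(3) are those of~\cite{NH26}, with the usual unbiasedness and independence made explicit. In place of (4), that work uses the \emph{$(B,\Delta)$-window condition}: for each $l\ge0$, the links activated in iterations $lB,\ldots,(l+1)B-1$ form a strongly connected graph of diameter at most $\Delta$. This condition implies ours.

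\begin{lemma}\label{lem:window}
Under the $(B,\Delta)$-window condition, assumption (4) holds with $m=nB-1$. If the matrices are also $B$-periodic, it holds with $m=\Delta B$.
\end{lemma}

\subsection{Cost Model}

We use the broadcast model of~\cite{Herrera25,NH26}. Self-loops are free. Two other links $(i,j)$ and $(k,l)$ may share a transmission slot if $i\ne l$, $j\ne k$, and either $i=k$ or $(i,l),(k,j)\notin E$. The cost of an iteration is the least number of slots needed for its activated links.

\subsection{Existing Bound and a Motivating Example}\label{sec:example}

Define
\begin{gather*}
A:=2(f(\xb^{(0)})-f^*)+L\sigma^2,\qquad S:=\max_i\norm{\x_i^{(0)}}^2+n^2\sigma^2+3n^2\zeta^2,\\
C:=4\delta^{-\Delta B},\qquad q:=(1-\delta^{\Delta B})^{1/(\Delta B)}.
\end{gather*}
Theorem~3.1 of~\cite{NH26} asserts that, under the window condition, SGP with $\eta=\sqrt{n/T}$ achieves $\epsilon$-convergence whenever
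\begin{equation}\label{eq:NH}
T\ge T_{\rm NH}:=\frac{24L^2C^2S}{(1-q)^2\epsilon},\qquad
\frac{2(1-q)^2A^2}{3L^2C^2nS}\le\epsilon\le\min\Big\{\frac{4S}{3n^2},\frac{24L^2C^2S}{n(1-q)^2}\Big\}.
\end{equation}
If the activated graph changes from one window to the next, information may need far more than $\Delta$ windows to cross the network. The following example is our reason for working with $m$.

\begin{proposition}\label{prop:star}
For every sufficiently large $n$, there is an instance satisfying (1)--(3) and the $(1,2)$-window condition with $\delta=1/n$, such that $\epsilon=1$ and $T=\lceil T_{\rm NH}\rceil$ satisfy \eqref{eq:NH}, but SGP with $\eta=\sqrt{n/T}$ has $\frac1T\sum_{t<T}\E\norm{\nabla f(\xb^{(t)})}^2\ge4^n/n^{O(1)}$.
\end{proposition}

\textbf{Remark:} The designs in~\cite{NH26} are $B$-periodic, so this example does not affect them.

\section{Convergence Analysis}\label{sec:analysis}

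\subsection{Upper Bound}

The mixing matrices enter our bound only through
\begin{equation}\label{eq:Lambda}
\Lambda:=\frac{\delta^{-m}}{\min\{n,1/\delta\}}=\max\Big\{\frac{\delta^{-m}}{n},\ \delta^{-(m-1)}\Big\}.
\end{equation}
In the choice of a learning rate, a fraction with denominator zero is read as $+\infty$.

\begin{theorem}\label{thm:upper}
Suppose that assumptions (1)--(4) hold, and let $\Gamma:=\Upsilon:=232\Lambda$. For any $\epsilon>0$, SGP with
\begin{equation}\label{eq:eta}
\eta=\min\Big\{\frac1{4L\Gamma},\ \frac{n\epsilon}{6L\sigma^2},\ \frac{\sqrt\epsilon}{6L(\Gamma\zeta+\Upsilon\sigma)}\Big\}
\end{equation}
achieves $\epsilon$-convergence for every
\begin{equation}\label{eq:T}
T\ge\frac{72LF\sigma^2}{n\epsilon^2}+\frac{72LF(\Gamma\zeta+\Upsilon\sigma)}{\epsilon^{3/2}}+\frac{16\Gamma(3LF+L^2R^2)}{\epsilon}.
\end{equation}
\end{theorem}

We keep $\Gamma$ and $\Upsilon$ separate because they take different values in Section~\ref{sec:design}. Lemma~\ref{lem:window} immediately gives the following.

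\begin{corollary}\label{cor:periodic}
Under (1)--(3), for $B$-periodic matrices satisfying the $(B,\Delta)$-window condition, SGP achieves $\epsilon$-convergence in $O(\delta^{-\Delta B})$ iterations. As in~\cite{NH26}, the $O$-notation here suppresses the parameters that do not depend on the matrices.
\end{corollary}

\textbf{Remark 1:} The bound of~\cite{NH26} is $O(\Delta^2B^2\delta^{-4\Delta B})$. Part of the gap is due to its fixed choice $\eta=\sqrt{n/T}$. Optimizing $\eta$ in that proof makes the coefficient of $\epsilon^{-3/2}$ proportional to $C/(1-q)=\Theta(\Delta B\delta^{-2\Delta B})$. The further step to $\delta^{-\Delta B}$ comes from a new consensus bound, Lemma~\ref{lem:gain}.

\textbf{Remark 2:} The improvement costs nothing in the other parameters. For $\epsilon$ as in \eqref{eq:NH}, $T_{\rm NH}$ is at least each of $A^2/(n\epsilon^2)$, $L^2C^2n^2$, and $L^2C^2S/\epsilon$. Take $m=\Delta B$ and $F=f(\xb^{(0)})-f^*$. Since $\Lambda\le C$, each term of \eqref{eq:T} is at most an absolute constant times one of these quantities or the geometric mean of two of them.

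\subsection{Lower Bound}

\begin{theorem}\label{thm:lower}
Let $B\ge1$, $\Delta\ge2$, $\delta\le1/4$, and $\Delta+2\le n\le\Delta-2+1/\delta$. Let $\rho:=1/4$ if $B=1$ and $\rho:=\delta$ otherwise. Let $\Gamma:=232\Lambda$ with $m=\Delta B$, and set
\[
\lambda:=\frac{\rho\,(\delta^{-B}-1)^{\Delta}}{4n},\qquad \kappa:=\frac{n-\Delta}{336\,nB}.
\]
Let $L,F>0$ and $\sigma,\zeta\ge0$, and suppose that
\begin{equation}\label{eq:epslow}
0<\epsilon\le\min\Big\{\frac{\kappa^2LF}{1024\,\Delta\log_2(1/\delta)},\ \frac{\kappa^4\lambda^2(\zeta+\sigma)^2}{4\Gamma^2}\Big\}.
\end{equation}
Then there are $B$-periodic matrices with minimum weight $\delta$ satisfying the $(B,\Delta)$-window condition, and a convex instance in $\mathbb{R}^3$ satisfying (1)--(3) with $R=0$ and initial gap at most $F$, with the following property. For every $\eta>0$, if SGP achieves $\epsilon$-convergence in $T$ iterations, then
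\begin{equation}\label{eq:lower}
T\ge\frac1{64}\max\Big\{\frac{\kappa^3LF\sigma^2}{n\epsilon^2},\ \frac{\kappa^{3/2}\lambda\,LF(\zeta+\sigma)}{\epsilon^{3/2}}\Big\}.
\end{equation}
\end{theorem}

\begin{corollary}\label{cor:tight}
There is an absolute constant $c>0$ such that the following holds. Let $4\le2\Delta\le n\le1/\delta$, $R=0$, and $0<\epsilon\le c\min\{LF/(\Delta\log_2(1/\delta)),(\zeta+\sigma)^2\}$. Over static matrices with diameter at most $\Delta$ and nonzero weights at least $\delta$, and instances satisfying (1)--(3), the worst-case number of iterations of SGP with the best constant learning rate is
\[
\Theta\Big(\frac{LF\sigma^2}{n\epsilon^2}+\frac{LF(\zeta+\sigma)}{n\,\delta^{\Delta}\,\epsilon^{3/2}}\Big),
\]
with absolute implied constants. The same holds over all time-varying sequences satisfying (4) with $m=\Delta$.
\end{corollary}

\textbf{Remark:} For $B\ge2$ and the same range of $n$, we have $\kappa\ge1/(672B)$ and $\lambda\ge\delta\Lambda/8$. The coefficients of $\epsilon^{-3/2}$ in \eqref{eq:T} and \eqref{eq:lower} then differ by a factor $O(B^{3/2}/\delta)$. Thus the optimal exponent of $1/\delta$ lies between $\Delta B-1$ and $\Delta B$.

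\section{Mixing Matrix Design}\label{sec:design}

By Theorem~\ref{thm:lower}, a guarantee expressed only through $\delta$, $\Delta$, and $B$ must be exponential. In the hard instance, many nodes are left with almost no Push-Sum weight. We therefore design matrices that move a large amount of weight across the network while leaving every node at least $1/2$.

\subsection{Design Algorithm}

Let $G$ be strongly connected with diameter $\Delta_G$. Algorithm~\ref{alg:design} builds one period in two steps.

\textbf{Step 1: Gather.} Half a unit of weight from each non-root node is carried to a root along an in-tree.

\textbf{Step 2: Scatter.} This weight is returned along an out-tree, which restores all weights to one.

Every node takes a gradient step in every iteration, exactly as in \eqref{eq:sgp}.

\begin{algorithm}[ht]
\caption{Gather--Scatter Design for SGP}\label{alg:design}
\KwIn{A strongly connected base topology $G$ and a period $B\ge2\Delta_G$}
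\KwOut{Matrices $\W^{(0)},\ldots,\W^{(B-1)}$, to be repeated periodically}
Choose a root $r$, a shortest-path in-tree to $r$, and a shortest-path out-tree from $r$\;
Let $s_v^-$ and $s_v^+$ be the sizes of the subtrees of $v$ (including $v$) in the in-tree and the out-tree\;
Initialize all $B$ matrices to $\bm I$\;
\ForEach{node $v$ of depth $k\ge1$ in the in-tree, with parent $v'$}{
With $t=\Delta_G-k$, set $W^{(t)}_{vv}\leftarrow\frac1{s_v^-+1}$ and $W^{(t)}_{v'v}\leftarrow\frac{s_v^-}{s_v^-+1}$\;}
\ForEach{non-leaf node $v$ of depth $k\ge0$ in the out-tree}{
With $t=\Delta_G+k$, set $W^{(t)}_{vv}\leftarrow\frac2{s_v^++1}$ and $W^{(t)}_{cv}\leftarrow\frac{s_c^+}{s_v^++1}$ for each child $c$ of $v$\;}
\end{algorithm}

\subsection{Algorithm Analysis}

One period does not compute the exact average. However, it shrinks the weighted variance of the de-biased parameters by a factor of at most $8/9$, whatever the shapes of the trees. This yields the following guarantee.

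\begin{theorem}\label{thm:design}
Under (1)--(3) and the matrices of Algorithm~\ref{alg:design}, the conclusion of Theorem~\ref{thm:upper} holds with $\Gamma=81B$ and $\Upsilon=7\sqrt B$. In particular, for $B=2\Delta_G$, SGP achieves $\epsilon$-convergence in
\[
O\Big(1+\frac{LF\sigma^2}{n\epsilon^2}+\frac{LF(\Delta_G\,\zeta+\sqrt{\Delta_G}\,\sigma)}{\epsilon^{3/2}}+\frac{\Delta_G(LF+L^2R^2)}{\epsilon}\Big)
\]
iterations, with an absolute implied constant. Each period costs at most $2(n-1)$ slots. If $G$ is bidirected with maximum degree $D$, each period also costs at most $2\Delta_G(D^2+1)$ slots.
\end{theorem}

\textbf{Remark:} On a bidirected topology, the total number of slots thus depends on the network through a factor $O(\min\{n,D^2\Delta_G\})$. The guarantee of~\cite[Theorem~5.1]{NH26} on its design objective is $2D^*(\Delta^*)^2(1+D^*)^{4\Delta^*}$, where $D^*$ and $\Delta^*\ge\Delta_G$ are the maximum degree and the diameter of a spanning tree. Our design uses $B>1$ and non-uniform weights. This is consistent with~\cite{NH26}, where $B=1$ and uniform weights are shown to be optimal for an upper bound rather than for the actual convergence time. We compare guarantees only, and make no claim about empirical performance.

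\section{Conclusion}\label{sec:conclusion}

We reduced the dependence of SGP on periodic mixing matrices from $\Delta^2B^2\delta^{-4\Delta B}$ to $\delta^{-\Delta B}$. The new exponent is optimal for static designs and within an additive one of optimal for longer periods. We also showed that a suitable design makes the dependence linear in the diameter on every strongly connected topology. Our lower bound is specific to SGP with a constant learning rate. The exact worst case for $B\ge2$ or $n>1/\delta$, and the minimum number of slots on a given topology, remain open.

\appendix
\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

For a family $\uu=(\uu_i)_{i\in V}$ of vectors, let $\norm{\uu}^2:=\sum_i\norm{\uu_i}^2$, with the corresponding inner product. We study Push-Sum with arbitrary inputs $\uu^{(t)}$:
\begin{equation}\label{eq:pert}
\x_i^{(t+1)}=\sum_jW_{ij}^{(t)}\big(\x_j^{(t)}+\uu_j^{(t)}\big),\qquad
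\z_i^{(t)}=\frac{\x_i^{(t)}}{w_i^{(t)}},\qquad \e_i^{(t)}:=\z_i^{(t)}-\xb^{(t)}.
\end{equation}
The weights are deterministic and sum to $n$. Hence $\xb^{(t)}$ is the $w^{(t)}$-weighted mean of the $\z_i^{(t)}$, and the consensus error $\e^{(t)}$ is a deterministic linear function of $\x^{(0)}$ and the inputs.

\begin{definition}\label{def:gain}
The matrices have \emph{gains} $(\Gamma,\Upsilon)$, where $\Gamma\ge1$, if every solution of \eqref{eq:pert} satisfies:
\begin{enumerate}
\item[(a)] $\sum_{t<T}\norm{\e^{(t)}}^2\le\Gamma\norm{\e^{(0)}}^2+\Gamma^2\sum_{t<T}\norm{\uu^{(t)}}^2$ for all $T\ge1$;
\item[(b)] if $\x^{(0)}=\bm0$ and all inputs other than $\uu^{(s)}$ vanish, then $\sum_t\norm{\e^{(t)}}^2\le\Upsilon^2\norm{\uu^{(s)}}^2$.
\end{enumerate}
\end{definition}

\subsubsection{Main Theorem Proof}

\begin{proof}
By Lemma~\ref{lem:gain} below, the matrices have gains $(232\Lambda,232\Lambda)$. We show that, under (1)--(3), \eqref{eq:eta} and \eqref{eq:T} imply $\epsilon$-convergence for \emph{any} matrices with gains $(\Gamma,\Upsilon)$. Let
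\[
\mathcal G:=\sum_{t<T}\E\norm{\nabla f(\xb^{(t)})}^2,\qquad \mathcal M:=\frac{L^2}n\sum_{t<T}\E\norm{\e^{(t)}}^2 .
\]
Both are finite, by (1), (2), and induction on $t$.

Let $\bm h^{(t)}:=\frac1n\sum_i\nabla f_i(\z_i^{(t)})$. Column stochasticity gives $\xb^{(t+1)}=\xb^{(t)}-\frac\eta n\sum_i\bm g_i^{(t)}$. By (1) and (2),
\[
\E f(\xb^{(t+1)})\le\E f(\xb^{(t)})-\eta\,\E\langle\nabla f(\xb^{(t)}),\bm h^{(t)}\rangle+\frac{L\eta^2}2\Big(\E\norm{\bm h^{(t)}}^2+\frac{\sigma^2}n\Big).
\]
We use $-2\langle\bm a,\bm h\rangle=\norm{\bm a-\bm h}^2-\norm{\bm a}^2-\norm{\bm h}^2$, the bound $\norm{\nabla f(\xb^{(t)})-\bm h^{(t)}}^2\le L^2\norm{\e^{(t)}}^2/n$, and $\eta L\le1$. Summing over $t<T$ gives
\begin{equation}\label{eq:descent}
\mathcal G\le\frac{2F}\eta+\frac{L\eta\sigma^2T}n+\mathcal M .
\end{equation}

By linearity, $\e^{(t)}=\hat\e^{(t)}+\tilde\e^{(t)}$. Here $\hat\e$ is the response to $\x^{(0)}$ and the inputs $-\eta\nabla f_i(\z_i^{(t)})$, and $\tilde\e$ is the response to the inputs $-\eta\bm\nu_i^{(t)}$ from the zero state. By (1) and (3),
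\[
\frac1n\sum_i\norm{\nabla f_i(\z_i^{(t)})}^2\le\frac{2L^2}n\norm{\e^{(t)}}^2+2\zeta^2+2\norm{\nabla f(\xb^{(t)})}^2 .
\]
Applying property (a) on each sample path therefore yields
\[
\frac1n\sum_{t<T}\E\norm{\hat\e^{(t)}}^2\le\Gamma R^2+2\Gamma^2\eta^2(\mathcal M+\zeta^2T+\mathcal G).
\]
The $\bm\nu^{(s)}$ are martingale differences, so the responses to different $\bm\nu^{(s)}$ are orthogonal in expectation. Property (b) then gives $\frac1n\sum_{t<T}\E\norm{\tilde\e^{(t)}}^2\le\Upsilon^2\eta^2\sigma^2T$. Since $4L^2\Gamma^2\eta^2\le1/4$,
\[
\mathcal M\le2L^2\Gamma R^2+\tfrac14(\mathcal M+\mathcal G)+4L^2\eta^2(\Gamma\zeta+\Upsilon\sigma)^2T .
\]
Solving for $\mathcal M$ and substituting into \eqref{eq:descent}, we obtain
\[
\frac{\mathcal G}T\le\frac{3F}{\eta T}+\frac{4L^2\Gamma R^2}T+\frac{3L\eta\sigma^2}{2n}+8L^2\eta^2(\Gamma\zeta+\Upsilon\sigma)^2 .
\]
By \eqref{eq:eta}, each of the last two terms is at most $\epsilon/4$. By \eqref{eq:T}, $T\ge12F/(\eta\epsilon)$ and $T\ge16L^2\Gamma R^2/\epsilon$, so each of the first two terms is at most $\epsilon/4$ as well.
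\end{proof}

\subsubsection{Supporting Lemmas}

For a solution of \eqref{eq:pert}, define the flows, the weighted variance, and the energy by
\[
c_{ij}^{(t)}:=W_{ij}^{(t)}w_j^{(t)},\qquad
\cV^{(t)}:=\sum_iw_i^{(t)}\norm{\e_i^{(t)}}^2,\qquad
\cE^{(t)}:=\sum_{i,j}c_{ij}^{(t)}\norm{\z_i^{(t+1)}-\z_j^{(t)}}^2 .
\]

\begin{lemma}[Weight bound]\label{lem:weight}
Under (4), we have $\delta\le1/2$, $m\le\Lambda$, and $w_i^{(t)}\ge1/\Lambda$ for all $i,t$.
\end{lemma}
\begin{proof}
Since $n\ge2$, some column of some matrix has two nonzero entries. So $\delta\le1/2$, and $m\le2^{m-1}\le\Lambda$. For $t<m$, the self-loops give $w_i^{(t)}\ge\delta^t\ge\delta^{m-1}$. For $t\ge m$, all entries of $\bm\Phi(t,t-m)$ are at least $\delta^m$, so $w_i^{(t)}\ge\delta^m\sum_jw_j^{(t-m)}=n\delta^m$.
\end{proof}

\begin{lemma}[Energy inequality]\label{lem:energy}
For any mixing matrices and any $t\ge0$,
\[
\cE^{(t)}\le2\big(\cV^{(t)}-\cV^{(t+1)}\big)+4\langle\e^{(t)},\uu^{(t)}\rangle+4\sum_j\frac{\norm{\uu_j^{(t)}}^2}{w_j^{(t)}}.
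\]
\end{lemma}
\begin{proof}
We omit the index $t$ and mark time $t+1$ by a superscript $+$. Let $\bm y_j:=\z_j+\uu_j/w_j$ and $\mathcal U:=\sum_j\norm{\uu_j}^2/w_j$. We have $\sum_ic_{ij}=w_j$, $\sum_jc_{ij}=w_i^+$, and $\z_i^+=\sum_jc_{ij}\bm y_j/w_i^+$. Decomposing around the mean $\z_i^+$ for each $i$ gives
\[
\sum_{i,j}c_{ij}\norm{\bm y_j-\z_i^+}^2+\sum_iw_i^+\norm{\z_i^+-\xb}^2=\sum_jw_j\norm{\bm y_j-\xb}^2=\cV+2\langle\e,\uu\rangle+\mathcal U .
\]
The second sum on the left is at least $\cV^+$, because a weighted mean minimizes the weighted sum of squared distances. Finally, $\cE\le2\sum_{i,j}c_{ij}\norm{\bm y_j-\z_i^+}^2+2\mathcal U$.
\end{proof}

The weights cancel in the cross term $\langle\e,\uu\rangle$. It therefore suffices to bound the unweighted error by the energy, and this costs only one factor of $\Lambda$.

\begin{lemma}[Path inequality]\label{lem:path}
Let $t^-:=\max\{t-m,0\}$ and $\cE:=\sum_{t<T}\cE^{(t)}$. Under (4),
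\[
\sum_{t<T}\sum_i\norm{\z_i^{(t)}-\xb^{(t^-)}}^2\le28\Lambda\,\cE+2\Lambda\norm{\e^{(0)}}^2 .
\]
\end{lemma}
\begin{proof}
\emph{Times $m\le t<T$.} Write $t=s+m$. By convexity,
\[
\norm{\z_i^{(s+m)}-\xb^{(s)}}^2\le\sum_j\frac{w_j^{(s)}}n\norm{\z_i^{(s+m)}-\z_j^{(s)}}^2 .
\]
By (4), for each $(s,j,i)$ we can fix a path $j=p_0,p_1,\ldots,p_m=i$ with $W^{(s+k-1)}_{p_kp_{k-1}}>0$ for all $k$. Let $\bm d_k(s,j,i):=\z_{p_k}^{(s+k)}-\z_{p_{k-1}}^{(s+k-1)}$, so that $\z_i^{(s+m)}-\z_j^{(s)}=\sum_{k=1}^m\bm d_k(s,j,i)$.

Fix $s$, $k$, and a link $(a,b)$. Let $P$ be the set of pairs $(j,i)$ whose path has $(p_{k-1},p_k)=(a,b)$, and let $J$ be the set of their first coordinates. If $P\ne\emptyset$, then $W_{ba}^{(s+k-1)}\ge\delta$, and $\Phi(s+k-1,s)_{aj}\ge\delta^{k-1}$ for all $j\in J$. Hence
\[
c_{ba}^{(s+k-1)}\ge\delta^k\sum_{j\in J}w_j^{(s)} .
\]
Each $j\in J$ occurs in at most $n$ pairs of $P$. If $k=m$, it occurs in only one, since then $i=b$. Therefore
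\[
\sum_{(j,i)\in P}\frac{w_j^{(s)}}n\le\ell_k\,c_{ba}^{(s+k-1)},\qquad\text{where }\ell_k:=\delta^{-k}\text{ for }k<m,\quad\ell_m:=\frac{\delta^{-m}}n .
\]
Multiplying by $\norm{\z_b^{(s+k)}-\z_a^{(s+k-1)}}^2$ and summing over $(a,b)$ and $s$ gives
\[
\sum_{s,j,i}\frac{w_j^{(s)}}n\norm{\bm d_k(s,j,i)}^2\le\ell_k\,\cE .
\]
By Minkowski's inequality, the times $t\ge m$ contribute at most
\[
\Big(\sum_{k=1}^m\sqrt{\ell_k}\Big)^2\cE\le\Big(\frac1{1-2^{-1/2}}+1\Big)^2\Lambda\,\cE\le20\Lambda\,\cE .
\]

\emph{Times $t<\min\{m,T\}$.} The self-loops give $c_{ii}^{(k-1)}\ge\delta^k$. By the Cauchy--Schwarz inequality,
\[
\sum_i\norm{\z_i^{(t)}-\z_i^{(0)}}^2\le\Big(\sum_{k=1}^t\delta^{-k}\Big)\sum_{k=1}^t\sum_i\delta^k\norm{\z_i^{(k)}-\z_i^{(k-1)}}^2\le2\delta^{-t}\cE .
\]
These bounds sum to at most $4\delta^{-(m-1)}\cE\le4\Lambda\cE$. Since $\z_i^{(t)}-\xb^{(0)}=(\z_i^{(t)}-\z_i^{(0)})+\e_i^{(0)}$, these times contribute at most $8\Lambda\cE+2m\norm{\e^{(0)}}^2$. Adding the two contributions and using $m\le\Lambda$ proves the lemma.
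\end{proof}

\begin{lemma}[Consensus bound]\label{lem:gain}
Under (4), the matrices have gains $(232\Lambda,232\Lambda)$.
\end{lemma}
\begin{proof}
Let $X:=\sum_{t<T}\norm{\e^{(t)}}^2$ and $Y:=\sum_{t<T}\norm{\uu^{(t)}}^2$. We sum Lemma~\ref{lem:energy} over $t<T$ and use $\cV^{(0)}=\norm{\e^{(0)}}^2$, the Cauchy--Schwarz inequality, and Lemma~\ref{lem:weight}. This gives
\[
\cE\le2\norm{\e^{(0)}}^2+4\sqrt{XY}+4\Lambda Y .
\]
Since $n\norm{\xb^{(t+1)}-\xb^{(t)}}^2\le\norm{\uu^{(t)}}^2$, we also have $\sum_{t<T}n\norm{\xb^{(t)}-\xb^{(t^-)}}^2\le m^2Y\le\Lambda^2Y$. Together with Lemma~\ref{lem:path}, these bounds yield
\[
X\le56\Lambda\cE+4\Lambda\norm{\e^{(0)}}^2+2\Lambda^2Y\le116\Lambda\norm{\e^{(0)}}^2+224\Lambda\sqrt{XY}+226\Lambda^2Y .
\]
Now $224\Lambda\sqrt{XY}\le X/2+25088\Lambda^2Y$, so $X\le232\Lambda\norm{\e^{(0)}}^2+50628\Lambda^2Y$. As $50628\le232^2$, property (a) holds with $\Gamma=232\Lambda$. Property (b) with $\Upsilon=\Gamma$ is a special case of (a).
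\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\subsubsection{Construction}

\textbf{The matrices.} Let $k:=n-\Delta$, so that $k\ge2$ and $(k+2)\delta\le1$. The nodes are a hub $v_0$, relays $v_1,\ldots,v_{\Delta-1}$, and $k$ leaves. We describe each column by the fractions that its node keeps and sends. When $B$ divides $t$:
\begin{itemize}
\item the hub sends $\delta$ to $v_1$ and keeps the rest;
\item each relay $v_r$ with $r\le\Delta-2$ keeps $\delta$, sends $\delta$ to $v_{r+1}$, and sends the rest to the hub;
\item $v_{\Delta-1}$ keeps $\delta$, sends $\delta$ to each leaf, and sends the rest to the hub;
\item each leaf keeps $1/4$, sends $\delta$ to $v_1$, and sends the rest to the hub.
\end{itemize}
In all other iterations, the hub keeps everything, and every other node keeps $\delta$ and sends the rest to the hub.

The smallest nonzero entry is $\delta$. In the graph activated over a period, the hub and the leaves link to $v_1$, and $v_1$ reaches every node within $\Delta-1$ hops. A relay reaches later relays and the leaves along the path, and earlier relays through the hub. So the diameter is at most $\Delta$. By Lemmas~\ref{lem:window} and~\ref{lem:gain}, the matrices have gains $(\Gamma,\Gamma)$.

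\textbf{The objectives.} Let $b_i:=\zeta$ on a set $I$ of $\lfloor k/2\rfloor$ leaves, $b_i:=-\zeta$ on $\lfloor k/2\rfloor$ other leaves, and $b_i:=0$ elsewhere. Set
\[
M:=\kappa^{-3/2}\sqrt\epsilon,\qquad\phi(x):=\max\{-M,\min\{Lx,\kappa M\}\}.
\]
Each $f_i$ is a sum of three functions of one coordinate, and all nodes start at the same point:
\begin{center}
\begin{tabular}{c|c|c|c}
Coordinate & Derivative at node $i$ & Initial value & Noise\\\hline
1 & $Lx$ & $\sqrt{F/L}$ & none\\
2 & $\max\{-2\sqrt\epsilon,\min\{Lx,2\sqrt\epsilon\}\}$ & $F/(4\sqrt\epsilon)$ & none\\
3 & $\phi(x)+b_i$ & $0$ & i.i.d.\ $\nu_i^{(t)}\sim\mathcal N(0,\sigma^2)$
\end{tabular}
\end{center}
The $f_i$ are convex, assumptions (1)--(3) hold, and $f$ is minimized at the origin. Each of the first two coordinates contributes at most $F/2$ to the initial gap. The three coordinates evolve separately.

\subsubsection{Main Theorem Proof}

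\begin{proof}
Suppose that SGP achieves $\epsilon$-convergence for some $\eta>0$ and $T\ge1$. Let $l_0:=\lceil\Delta B\log_2(1/\delta)\rceil$.

\emph{Step 1: Two elementary bounds.} At $t=0$, coordinate 1 has squared gradient $LF$, so $T\ge LF/\epsilon$. In coordinate 2, the mean moves by at most $2\eta\sqrt\epsilon$ per iteration. If $\eta T\le F/(16\epsilon)$, the mean would remain at least $F/(8\sqrt\epsilon)\ge2\sqrt\epsilon/L$, and the squared gradient would be at least $4\epsilon$ at all $t<T$. Hence
\begin{equation}\label{eq:basic}
T\ge\frac{LF}\epsilon,\qquad T>\frac F{16\eta\epsilon}.
\end{equation}
By \eqref{eq:epslow} and $\kappa\le1/(336B)$, it follows that
\begin{equation}\label{eq:conseq}
T\ge2Bl_0,\qquad T\ge\frac{LF}{\epsilon}\ge\frac{1024}{\kappa^2},\qquad\eta LT\ge1 .
\end{equation}

From now on, all variables refer to coordinate 3. With $\bar\nu^{(t)}:=\frac1n\sum_i\nu_i^{(t)}$,
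\begin{equation}\label{eq:mean}
\bar x^{(t+1)}=\bar x^{(t)}-\frac\eta n\sum_i\phi(z_i^{(t)})-\eta\bar\nu^{(t)},\qquad -M\le\phi\le\kappa M .
\end{equation}
Call a time $t<T$ \emph{good} if $|\bar x^{(t)}|<\kappa M/L$, and \emph{bad} otherwise. At a bad time, $\phi(\bar x^{(t)})^2\ge\kappa^2M^2=\epsilon/\kappa$. So the expected number of bad times is at most $\kappa T$.

\emph{Step 2: The first term of \eqref{eq:lower}.} Let $Q:=\sigma^2/(nM^2)=\kappa^3\sigma^2/(n\epsilon)$. We must show
\begin{equation}\label{eq:first}
T\ge\frac{LF}{64\epsilon}\,Q .
\end{equation}
For $Q<64$ this follows from \eqref{eq:basic}, so assume $Q\ge64$. Let $N$ be an integer with $1\le N\le T/2$. Since $\kappa<1/4$, some $t\in[N,T)$ is good with probability at least $1/2$. The sum $\eta\sum_{s=t-N}^{t-1}\bar\nu^{(s)}$ is Gaussian with standard deviation $\eta M\sqrt{QN}$, and is independent of $\bar x^{(t-N)}$. By \eqref{eq:mean}, if $t$ is good, this sum lies within $\kappa M/L+\eta MN$ of $\bar x^{(t-N)}$. Its density is at most $1/(2\eta M\sqrt{QN})$, and so
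\begin{equation}\label{eq:anti}
\sqrt{QN}\le\frac{2\kappa}{\eta L}+2N .
\end{equation}
Taking $N=\lfloor T/2\rfloor\ge T/3$ and using $\eta LT\ge1$ gives $\sqrt{QT/3}\le3T$, that is, $T\ge Q/27$. We may therefore take $N=\lfloor Q/64\rfloor\ge Q/128$. For this choice $2N\le\sqrt{QN}/4$, so \eqref{eq:anti} gives
\[
\frac1{\eta L}\ge\frac{3Q}{8\sqrt{128}\,\kappa}\ge\frac Q4 .
\]
The second inequality of \eqref{eq:basic} now gives \eqref{eq:first}.

\emph{Step 3: The second term of \eqref{eq:lower}.} Let $H:=\eta\lambda(\zeta+\sigma)$. If $H<4M/L$, then \eqref{eq:basic} gives $T>LF\lambda(\zeta+\sigma)/(64M\epsilon)$, which is the claimed bound. Suppose, for a contradiction, that $H\ge4M/L$.

By linearity, $z_i^{(t)}=\bar x^{(t)}+\alpha_i^{(t)}+\psi_i^{(t)}$. Here $\alpha$ and $\psi$ are the consensus errors of \eqref{eq:pert}, from the zero state, under the inputs $-\eta(b_i+\nu_i^{(t)})$ and $-\eta\phi(z_i^{(t)})$, respectively. We count pairs $(i,t)$ with $t<T$.
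\begin{itemize}
\item We have $|I|\ge k/3$. By \eqref{eq:conseq}, at least $T/(2B)$ times $t=lB<T$ have $l\ge l_0$. By Lemma~\ref{lem:displace} below, the expected number of pairs with $\alpha_i^{(t)}\le-H$ is at least $kT/(42B)=8\kappa nT$.
\item Definition~\ref{def:gain}(a) gives $\sum_{t<T}\sum_i(\psi_i^{(t)})^2\le\Gamma^2\eta^2M^2nT$. So at most $4\Gamma^2\eta^2M^2nT/H^2$ pairs have $|\psi_i^{(t)}|>H/2$. By \eqref{eq:epslow}, this is at most $\kappa nT$.
\item The expected number of pairs with $t$ bad is at most $\kappa nT$.
\end{itemize}
In expectation, at least $6\kappa nT$ pairs therefore satisfy $z_i^{(t)}\le\kappa M/L-H/2\le-M/L$, and hence $\phi(z_i^{(t)})=-M$. Summing \eqref{eq:mean} gives
\begin{equation}\label{eq:drift}
\E\bar x^{(T)}\ge\eta T(6\kappa M-\kappa M)=5\kappa\eta MT .
\end{equation}

On the other hand, let $t^*<T$ be the last good time, which exists because time $0$ is good. Then $\E(T-t^*)\le1+\kappa T$. On each sample path, \eqref{eq:mean} gives
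\[
\bar x^{(T)}\le\frac{\kappa M}L+\eta M(T-t^*)+2\eta\max_{t\le T}\Big|\sum_{s<t}\bar\nu^{(s)}\Big| .
\]
By Doob's $L^2$ inequality, the maximum has expectation at most $2M\sqrt{QT}$. Thus
\[
\E\bar x^{(T)}\le\frac{\kappa M}L+\eta M+\kappa\eta MT+4\eta M\sqrt{QT}.
\]
By \eqref{eq:conseq} and \eqref{eq:first}, we have $\eta LT\ge1$, $\kappa T\ge1$, and $T\ge16Q/\kappa^2$. Each of the four terms is therefore at most $\kappa\eta MT$, which contradicts \eqref{eq:drift}.
\end{proof}

\subsubsection{Supporting Lemma}

\begin{lemma}[Displacement of the leaves]\label{lem:displace}
For $i\in I$ and $t=lB$ with $l\ge l_0$, we have $\Pr[\alpha_i^{(t)}\le-\eta\lambda(\zeta+\sigma)]\ge1/7$.
\end{lemma}
\begin{proof}
Let $\beta:=\delta^B\le1/4$. At time $lB$, let $a_r(l)$ be the weight of $v_r$ for $1\le r<\Delta$, and let $a_\Delta(l)$ be the common weight of the leaves. By construction,
\begin{gather*}
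a_1(l+1)\le n\beta,\qquad a_r(l+1)=\beta\big(a_r(l)+a_{r-1}(l)\big)\quad(1<r<\Delta),\\
a_\Delta(l+1)\le\tfrac14a_\Delta(l)+\beta a_{\Delta-1}(l).
\end{gather*}
With equalities throughout, this system has the fixed point $\bar a_r=n\beta^r(1-\beta)^{1-r}$ for $r<\Delta$ and $\bar a_\Delta=\frac43\beta\bar a_{\Delta-1}$. Since $a_r(0)=1$ and $\max\{2\beta,\frac14+\beta\}\le\frac12$, induction gives $a_r(l)\le\bar a_r+2^{-l}$. For $l\ge l_0$ we have $2^{-l}\le\beta^\Delta$, so
\[
w_i^{(t)}\le\omega:=2n\beta^\Delta(1-\beta)^{2-\Delta}.
\]
Moreover, $\omega\le2n\beta^2\le n\rho/2$. Consequently,
\begin{equation}\label{eq:coef}
\frac\rho{w_i^{(t)}}-\frac1n\ge\frac\rho{2\omega}\ge\lambda .
\end{equation}

Let $\rho_s>0$ be the fraction that a leaf keeps in iteration $s$, so that $\rho_{t-1}=\rho$. The vector $\bm b=(b_j)_j$ is supported on the leaves and sums to zero. All leaves send the same fractions to the same non-leaf nodes, so $\W^{(s)}\bm b=\rho_s\bm b$. The inputs $-\eta\bm b$ therefore produce the state $-\eta(\rho_{t-1}+\rho_{t-1}\rho_{t-2}+\cdots)\bm b$, whose mean is zero. By \eqref{eq:coef}, $\E\alpha_i^{(t)}\le-\eta\rho\zeta/w_i^{(t)}\le-\eta\lambda\zeta$.

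The variable $\alpha_i^{(t)}$ is an affine function of independent Gaussians, and the coefficient of $\nu_i^{(t-1)}$ is $-\eta(\rho/w_i^{(t)}-1/n)$. By \eqref{eq:coef}, its standard deviation is at least $\eta\lambda\sigma$. A possibly degenerate Gaussian is at least one standard deviation below its mean with probability greater than $1/7$.
\end{proof}

\subsection{Other Supporting Proofs}\label{app:other}

\begin{proof}[Proof of Lemma~\ref{lem:window}]
Fix $j$ and $s$. Since the diagonals are positive, the set $\{i:\Phi(t,s)_{ij}>0\}$ contains $j$ and is nondecreasing in $t$. Over any interval, it gains all out-neighbors of its initial members in the graph activated during that interval. Any $nB-1$ consecutive iterations contain $n-1$ complete windows, and each of these adds a node until the set is $V$. In the periodic case, any $B$ consecutive iterations activate the same graph, so $\Delta$ such blocks suffice.
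\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:star}]
Let $n\ge4$, let $G$ be complete, and place the nodes in positions $1,\ldots,n$. In each iteration, the node in position $n$ gives $1/n$ to every node, itself included. Every other node keeps $1/2$ and sends $1/2$ to the node in position $n$. All positions then advance cyclically by one. Each activated graph is a bidirected star, so $B=1$, $\Delta=2$, and $\delta=1/n$.

Let $\omega_p^{(t)}\le n$ be the weight in position $p$ at time $t$. For $p<n$, we have $\omega_{p+1}^{(t+1)}=\omega_p^{(t)}/2+\omega_n^{(t)}/n$. Unrolling this $n-1$ times gives, for $t\ge n$,
\[
\omega_n^{(t)}\le n2^{1-n}+\frac2n\max_{1\le s<n}\omega_n^{(t-s)} .
\]
Since $2/n\le1/2$, induction on $l$ gives $\omega_n^{(t)}\le n2^{2-n}+n2^{-l}$ for all $t\ge l\cdot n$. Fix $t=n^2$, and let $j$ be the node in position $n$ at that time. Then $w_j^{(t)}\le5n2^{-n}$ and $W_{jj}^{(t-1)}=1/2$.

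Take $f_i(x)=x^2/2$, $x_i^{(0)}=0$, and independent standard Gaussian noises $\nu_i^{(s)}$. Then $\bar x^{(t+1)}=\bar x^{(t)}-\frac\eta n\sum_i(z_i^{(t)}+\nu_i^{(t)})$ is a linear function of the noises. The coefficient of $\nu_j^{(t-1)}$ is
\[
\frac\eta n\Big(\eta\sum_i\frac{W_{ij}^{(t-1)}}{w_i^{(t)}}-1\Big)\ge\frac\eta n\Big(\frac{\eta2^n}{10n}-1\Big).
\]
Here $L=\sigma=A=1$, $\zeta=0$, $S=n^2$, $C=4n^2$, and $1-q=\Theta(n^{-2})$. So $\epsilon=1$ satisfies \eqref{eq:NH}, $T=\Theta(n^{10})$, and $\eta=\Theta(n^{-9/2})$. For large $n$, we have $t+1<T$ and the coefficient is at least $2^n/n^{O(1)}$. The single term $\frac1T\E(\bar x^{(t+1)})^2$ is then at least $4^n/n^{O(1)}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tight}]
Here $m=\Delta$ and $\Lambda=\delta^{-\Delta}/n$. For $c\le1$ we have $\sqrt\epsilon\le\zeta+\sigma$ and $\epsilon\le LF$. So the second term of \eqref{eq:T} is at least one and dominates the third, which gives the upper bound. For the lower bound, apply Theorem~\ref{thm:lower} with $B=1$. Its conditions on $n$ and $\delta$ hold, $\kappa\ge1/672$, and $\lambda=(1-\delta)^\Delta\Lambda/16\ge\Lambda/32$ because $\Delta\delta\le1/2$. Thus $\kappa$ and $\lambda/\Gamma$ are bounded below by absolute constants, and \eqref{eq:epslow} holds for a small enough absolute $c$.
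\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:design}]
\emph{Weights.} In either tree, the subtree sizes of the children of a node sum to its own subtree size minus one. Hence the matrices are column-stochastic. Suppose that a period starts with all weights equal to one. By induction from the leaves of the in-tree, a node $v\ne r$ holds $(s_v^-+1)/2$ when its turn comes, sends $s_v^-/2$, and keeps $1/2$. The root ends the gather step with $(n+1)/2$. By induction from the root of the out-tree, each $v\ne r$ then receives $s_v^+/2$, sends $s_c^+/2$ to each child $c$, and is left with one. The root is also left with one. Thus all weights are at least $1/2$ at all times, and equal one at the end of each period.

\emph{Contraction.} Consider \eqref{eq:pert} with zero inputs. By Lemma~\ref{lem:energy}, $\cV^{(t)}$ is nonincreasing. We claim that each scatter step multiplies it by at most $8/9$.

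Sending does not change a node's de-biased parameter, so $\z_r$ is constant during the step. Let $\bm p_v$ and $\bm q_v$ be the values of $\z_v-\z_r$ at the start and the end of the step, so that $\bm p_r=\bm q_r=\bm0$. For $v\ne r$ with parent $v'$ in the out-tree,
\[
\bm q_v=\frac{\bm p_v+s_v^+\bm q_{v'}}{1+s_v^+}.
\]
Decomposing around this weighted mean and dropping a nonnegative term gives
\[
\norm{\bm p_v}^2+s_v^+\norm{\bm q_{v'}}^2\ge(1+s_v^+)\norm{\bm q_v}^2+\norm{\bm p_v-\bm q_v}^2 .
\]
We sum over $v\ne r$ and use $\sum_{v\ne r}s_v^+\norm{\bm q_{v'}}^2=\sum_v(s_v^+-1)\norm{\bm q_v}^2$. The result is
\[
\norm{\bm p}^2\ge2\norm{\bm q}^2+\norm{\bm p-\bm q}^2 .
\]
Equivalently, $3\norm{\bm q}^2\le2\langle\bm p,\bm q\rangle$, so $\norm{\bm q}\le\frac23\norm{\bm p}$. Let $\mu:=n\norm{\xb-\z_r}^2$, which is constant during the step. The weighted variance is $\frac12\norm{\bm p}^2-\mu$ before the step. After the step it is
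\[
\norm{\bm q}^2-\mu\le\tfrac49\norm{\bm p}^2-\mu\le\tfrac89\big(\tfrac12\norm{\bm p}^2-\mu\big),
\]
which proves the claim.

\emph{Gains.} For $t>s$, the response to a single input $\uu^{(s)}$ equals the zero-input evolution started from the state $\uu^{(s)}$ at time $s$. That state has weighted variance at most $\sum_j\norm{\uu_j^{(s)}}^2/w_j^{(s)}\le2\norm{\uu^{(s)}}^2$. At least $\lfloor(t-s)/B\rfloor-1$ complete periods lie between $s$ and $t$, and $\norm{\e^{(t)}}^2\le2\cV^{(t)}$. So this response satisfies
\[
\norm{\e^{(t)}}\le\gamma_{t-s}\norm{\uu^{(s)}},\qquad\gamma_k^2:=\tfrac92\big(\tfrac89\big)^{\lfloor k/B\rfloor}.
\]
Likewise, the response to the initial state has norm at most $\gamma_t\norm{\e^{(0)}}$. We have $\sum_{k\ge0}\gamma_k^2=81B/2$ and $\sum_{k\ge0}\gamma_k\le38B$. The first identity gives Definition~\ref{def:gain}(b) with $\Upsilon=7\sqrt B$. By linearity and Young's convolution inequality, a general solution satisfies
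\[
\sum_{t<T}\norm{\e^{(t)}}^2\le81B\norm{\e^{(0)}}^2+2(38B)^2\sum_{t<T}\norm{\uu^{(t)}}^2 ,
\]
which gives (a) with $\Gamma=81B$. The proof of Theorem~\ref{thm:upper} applies to any gains, so the iteration bound follows.

\emph{Slots.} A period activates each link of each tree once. Giving each activation its own slot uses $2(n-1)$ slots. If $G$ is bidirected with maximum degree $D$, greedily color the nodes with $D^2+1$ colors so that distinct nodes within two hops get different colors. In each of the at most $2\Delta_G$ communicating iterations, assign one slot to the transmitters of each color. Two links in the same slot either share their transmitter or have transmitters at distance at least three. In both cases they do not conflict.
\end{proof}

\end{document}
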